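# A Short Proof of Strong Convergence for Bilevel Monotone Inclusion and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a strongly monotone, Lipschitz continuous variational inequality in a real Hilbert space, posed over the zeros of the sum of a monotone Lipschitz continuous operator and a maximal monotone operator. Ofem, Abuchu, Nabwey, Ugwunnadi and Narain showed that two inertial methods with self-adaptive step sizes converge strongly to the solution, provided that one exists and the control parameters satisfy suitable conditions. We give a short proof of both theorems, with no additional hypothesis. We show that, eventually, each iteration either lands in a prescribed ball around the solution or reduces the distance to the solution by a fixed multiple of the steepest-descent parameter. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no theorem on the maximality of a sum.

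**Keywords:** monotone inclusion problem; variational inequality problem; projection and contraction method; Tseng method; hybrid steepest descent; strong convergence

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Given a nonempty closed convex set $\mathcal K\subset\mathcal H$ and an operator $\mathcal F:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for $p^\star\in\mathcal K$ with

$$\langle \mathcal Fp^\star,q-p^\star\rangle\ge0,\quad\forall q\in\mathcal K.\tag{1}$$

Its solution set is written $VI(\mathcal K,\mathcal F)$. Given a monotone operator $D:\mathcal H\to\mathcal H$ and a maximal monotone operator $E:\mathcal H\to2^{\mathcal H}$, the monotone inclusion problem (MIP) asks for $p^\star\in\mathcal H$ with

$$0\in(D+E)p^\star.\tag{2}$$

The forward–backward method for the MIP goes back to Lions and Mercier [1] and Passty [2]. It may fail when $D$ is only monotone and Lipschitz continuous. Tseng [3] overcame this with a second forward step, and Zhang and Wang [4] with a projection and contraction step. In general, these methods converge only weakly. Yamada's hybrid steepest-descent method [5] obtains strong convergence by adding a small step along a strongly monotone operator, which also selects the limit. In the present setting, this leads to the bilevel problem

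$$\text{find }p^\star\in(D+E)^{-1}(0)\text{ with }\langle\mathcal Fp^\star,q-p^\star\rangle\ge0,\quad\forall q\in(D+E)^{-1}(0).\tag{3}$$

Ofem et al. [6] combined these methods with self-adaptive step sizes and Polyak's inertial idea [7]. They obtained two algorithms for (3) and proved their strong convergence under Assumption 1 below [6, Theorems 1 and 2]. Closely related are the convergence theorems for families of quasi-nonexpansive operators due to Hirstoaga [8], Cegielski and Zalas [9], and Aoyama and Kohsaka [10]; see also [11, Theorem 2.17].

The usual proof of such a result has three stages. One bounds the iterates, derives recursions for the squared distance to the solution, and then applies a lemma on real sequences, such as those of Xu [12], Maingé [13] or Saejung and Yotkaew [14]. This is the route taken in [6]. Lemmas of this kind also underlie recent analyses of Halpern-type methods [15,16].

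We replace the three stages by one argument. Under Assumption 1, we show that for every $\delta>0$ and all large $k$,

$$\|p_{k+1}-p^\star\|\le\max\Big\{\delta,\ \|p_k-p^\star\|-\frac{\eta\delta}{4}\beta_k\Big\},\tag{4}$$

where $\eta$ is the modulus of strong monotonicity of $\mathcal F$ and $\beta_k$ is the steepest-descent parameter. Since $\sum_k\beta_k=\infty$, convergence follows at once. The simplification comes from using the distance rather than its square. The term containing $\mathcal Fp^\star$ is then an inner product with a unit vector, so it is bounded from the outset. At the indices where (4) fails, a single inequality gives boundedness, vanishing residuals and a contradiction.

Several ingredients are borrowed. Examining the indices at which the distance fails to drop is the idea behind [13,14]. Trapping the iterates in a ball is classical for methods with vanishing, nonsummable steps; compare [17,18]. Dividing the decrease by the step parameter is also a familiar device; see, for example, [16]. Treating both correction steps through one residual follows Solodov and Svaiter [19,20]. Lemmas 1–3 below are standard estimates, which we prove in full.

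Section 2 collects the background, and Section 3 proves the two convergence theorems. Section 4 records applications, and Section 5 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 1.** *Let $L,\eta>0$. An operator $T:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous if $\|Tp-Tq\|\le L\|p-q\|$ for all $p,q$. It is $\eta$-strongly monotone if $\langle Tp-Tq,p-q\rangle\ge\eta\|p-q\|^2$ for all $p,q$.*

**Definition 2.** *A single-valued or multi-valued operator $T$ on $\mathcal H$ is monotone if $\langle x-y,p-q\rangle\ge0$ whenever $x\in Tp$ and $y\in Tq$. It is maximal monotone if, in addition, it has no proper monotone extension.*

A sum of monotone operators is clearly monotone. The convergence proof quotes only two textbook facts [21]:

- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
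- If $E$ is maximal monotone and $\lambda>0$, then $(I+\lambda E)^{-1}$ is single-valued and defined on all of $\mathcal H$ (Minty's theorem). This is already needed to define the algorithms.

**Lemma 1.** *Let $D:\mathcal H\to\mathcal H$ be monotone and $L_2$-Lipschitz continuous, and let $E$ be maximal monotone.*

(i) *For $w\in\mathcal H$ and $\lambda>0$, put $v=(I+\lambda E)^{-1}(w-\lambda Dw)$ and $r=w-v-\lambda(Dw-Dv)$. Then $r/\lambda\in(D+E)v$.*

(ii) *If $y_j\in(D+E)x_j$, $x_j\rightharpoonup x$ and $y_j\to0$, then $0\in(D+E)x$.*

**Proof.** For (i), add $\lambda Dv$ to the inclusion $w-\lambda Dw-v\in\lambda Ev$.

For (ii), apply (i) with $w=x$ and $\lambda=1/(2L_2)$. Monotonicity of $D+E$ gives $\langle r-\lambda y_j,x_j-v\rangle\le0$. Passing to the limit, we obtain

$$0\ge\langle r,x-v\rangle\ge(1-\lambda L_2)\|x-v\|^2=\tfrac12\|x-v\|^2.$$

Hence $v=x$ and $r=0$, and (i) reads $0\in(D+E)x$. □

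## 3. Main Results

We work under the hypotheses of [6].

**Assumption 1.**

$(A_1)$ *$D:\mathcal H\to\mathcal H$ is monotone and $L_2$-Lipschitz continuous, and $E:\mathcal H\to2^{\mathcal H}$ is maximal monotone.*

$(A_2)$ *The set $\Omega$ of solutions of (3) is nonempty.*

$(A_3)$ *$\mathcal F:\mathcal H\to\mathcal H$ is $L_1$-Lipschitz continuous and $\eta$-strongly monotone.*

$(A_4)$ *The numbers $\alpha_k\in(0,1)$ and $\epsilon_k>0$ satisfy $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\epsilon_k/\alpha_k\to0$.*

$(A_5)$ *We have $0<s<s'<1$, and the numbers $t_k,s_k,q_k\ge0$ satisfy $t_k\to0$, $s_k\to0$ and $\sum_kq_k<\infty$.*

The first method of [6] is the following. There it is required that $\varrho<2\eta/L_1^2$, but we allow any $\varrho>0$.

---

**Algorithm 1** (Inertial projection and contraction method [6]).

**Initialization:** Fix $\phi,\lambda_1,\varrho>0$, $0<c_1<c_1'<2$ and $p_0,p_1\in\mathcal H$. For $k=1,2,\dots$, perform the following steps.

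**Step 1:** Pick $\phi_k\in[0,\phi]$ with $\phi_k\|p_k-p_{k-1}\|\le\epsilon_k$.

**Step 2:** Put

$$w_k=p_k+\phi_k(p_k-p_{k-1}),\qquad v_k=(I+\lambda_kE)^{-1}(w_k-\lambda_kDw_k),$$

$$u_k=w_k-v_k,\qquad r_k=u_k-\lambda_k(Dw_k-Dv_k).$$

**Step 3:** Put $z_k=w_k-m_kr_k$, where

$$m_k=(c_1+t_k)\frac{\langle u_k,r_k\rangle}{\|r_k\|^2}\ \text{ if }r_k\ne0,\qquad m_k=0\ \text{ if }r_k=0.$$

**Step 4:** Put $p_{k+1}=z_k-\varrho\alpha_k\mathcal Fz_k$ and

$$\lambda_{k+1}=\min\Big\{\frac{(s+s_k)\|u_k\|}{\|Dw_k-Dv_k\|},\ \lambda_k+q_k\Big\},\tag{5}$$

where the fraction is read as $+\infty$ if $Dw_k=Dv_k$.

---

**Remark 1.** *The only property of the inertial term that we use is $\|w_k-p_k\|\le\epsilon_k$.*

The next lemma depends only on Step 2 and (5).

**Lemma 2.** *Let Assumption 1 hold, let $p^\star\in\Omega$, and put $\kappa=1-(s')^2>0$. Then $\{\lambda_k\}$ has a positive limit and, for all large $k$,*

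$$\|r_k\|\le2\|u_k\|,\qquad2\langle u_k,r_k\rangle\ge\|r_k\|^2+\kappa\|u_k\|^2.\tag{6}$$

*Moreover, for all $k$ and all $m\ge0$,*

$$\|w_k-p^\star\|^2-\|w_k-mr_k-p^\star\|^2\ge m\big(2\langle u_k,r_k\rangle-m\|r_k\|^2\big).\tag{7}$$

**Proof.** By (5), $\min\{s/L_2,\lambda_k\}\le\lambda_{k+1}\le\lambda_k+q_k$. Thus $\lambda_k\ge\min\{s/L_2,\lambda_1\}$, and $\lambda_k+\sum_{j\ge k}q_j$ is nonincreasing. Hence $\{\lambda_k\}$ has a positive limit. Using (5) again, we have for large $k$

$$\|u_k-r_k\|=\lambda_k\|Dw_k-Dv_k\|\le\frac{\lambda_k}{\lambda_{k+1}}(s+s_k)\|u_k\|\le s'\|u_k\|.$$

The triangle inequality gives the first part of (6), and squaring gives the second.

By Lemma 1(i) and the monotonicity of $D+E$, we have $\langle v_k-p^\star,r_k\rangle\ge0$, that is, $\langle w_k-p^\star,r_k\rangle\ge\langle u_k,r_k\rangle$. Expanding the square now gives (7). □

**Lemma 3.** *Let Assumption 1 hold and let $p^\star\in\Omega$. For Algorithm 1, there is $c>0$ such that, for all large $k$,*

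$$c\|u_k\|^2\le\|w_k-p^\star\|^2-\|z_k-p^\star\|^2,\qquad\|z_k-w_k\|\le2\|u_k\|.\tag{8}$$

**Proof.** Take $k$ so large that (6) holds and $c_1+t_k\le c_1'$. If $r_k=0$, then $z_k=w_k$, and $u_k=0$ by (6), so (8) holds. Otherwise, (6) gives $m_k\ge c_1/2$, and the right side of (7) with $m=m_k$ equals

$$m_k(2-c_1-t_k)\langle u_k,r_k\rangle\ge\tfrac14c_1(2-c_1')\kappa\|u_k\|^2.$$

Finally, $\|z_k-w_k\|=m_k\|r_k\|\le2\|u_k\|$ by the Cauchy–Schwarz inequality. □

**Theorem 1.** *Under Assumption 1, problem (3) has exactly one solution, and every sequence $\{p_k\}$ produced by Algorithm 1 converges strongly to it.*

**Proof.** Fix $p^\star\in\Omega$ and $\delta>0$, and write

$$\beta_k=\varrho\alpha_k,\qquad d_k=\|p_k-p^\star\|,\qquad a_k=\|w_k-p^\star\|,\qquad b_k=\|z_k-p^\star\|.$$

By (8) and Remark 1, $b_k\le a_k\le d_k+\epsilon_k$ for large $k$.

**Claim 1:** *For all large $k$ with $d_{k+1}>0$, the unit vector $e_k=(p_{k+1}-p^\star)/d_{k+1}$ satisfies*

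$$d_{k+1}\le\Big(1-\frac{\eta\beta_k}{2}\Big)b_k-\beta_k\langle\mathcal Fp^\star,e_k\rangle.\tag{9}$$

Put $y_k=z_k-p^\star-\beta_k(\mathcal Fz_k-\mathcal Fp^\star)$. Once $\beta_k\le\min\{\eta/L_1^2,\,2/\eta\}$, assumption $(A_3)$ gives

$$\|y_k\|^2\le(1-2\eta\beta_k+L_1^2\beta_k^2)b_k^2\le(1-\eta\beta_k/2)^2b_k^2.$$

Taking the inner product of $p_{k+1}-p^\star=y_k-\beta_k\mathcal Fp^\star$ with $e_k$ proves (9).

**Claim 2:** *For all large $k$, we have $d_{k+1}\le\max\{\delta,\ d_k-\eta\delta\beta_k/4\}$.*

Suppose that this fails on an infinite set $J$ of indices. All limits in the proof of this claim are taken along $J$. For $k\in J$, we have $d_{k+1}>\delta$ and $d_{k+1}>a_k-\epsilon_k-\eta\delta\beta_k/4$. Comparing with (9) and dividing by $\beta_k$, we obtain, for large $k\in J$,

$$\boxed{\ \frac{a_k-b_k}{\beta_k}+\frac\eta2\,b_k+\langle\mathcal Fp^\star,e_k\rangle<\frac{\eta\delta}4+\frac{\epsilon_k}{\beta_k}.\ }\tag{10}$$

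The first two terms on the left are nonnegative, the third is at least $-\|\mathcal Fp^\star\|$, and the right side converges. Hence the first two terms are bounded on $J$. In particular, $\{z_k\}_{k\in J}$ is bounded and $a_k-b_k\to0$, so $a_k^2-b_k^2\to0$. By (8), Lemma 2 and the Lipschitz continuity of $\mathcal F$,

$$w_k-v_k\to0,\qquad z_k-w_k\to0,\qquad r_k/\lambda_k\to0,\qquad p_{k+1}-z_k=-\beta_k\mathcal Fz_k\to0.$$

After replacing $J$ by an infinite subset, we may therefore assume that $z_k$, $v_k$ and $p_{k+1}$ converge weakly to the same point $x$. Since $r_k/\lambda_k\in(D+E)v_k$, Lemma 1(ii) gives $0\in(D+E)x$. As $p^\star$ solves (3),

$$\langle\mathcal Fp^\star,p_{k+1}-p^\star\rangle\to\langle\mathcal Fp^\star,x-p^\star\rangle\ge0.$$

Dividing by $d_{k+1}>\delta$ shows that $\liminf\langle\mathcal Fp^\star,e_k\rangle\ge0$. Also, $\liminf b_k=\liminf d_{k+1}\ge\delta$. Thus (10) yields $\eta\delta/2\le\eta\delta/4$, a contradiction.

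**Claim 3:** *For all large $k$, we have $d_k\le\delta$.*

Let Claim 2 hold for all $k\ge N$. If $d_{k+1}>\delta$ for every $k\ge N$, then $d_{k+1}\le d_k-\eta\delta\beta_k/4$ for every $k\ge N$. This is impossible, since $d_k\ge0$ and $\sum_k\beta_k=\infty$. So $d_n\le\delta$ for some $n>N$, and Claim 2 gives $d_k\le\delta$ for all $k\ge n$ by induction.

Since $\delta$ was arbitrary, $p_k\to p^\star$. Since $p^\star\in\Omega$ was arbitrary and limits are unique, $\Omega=\{p^\star\}$. □

We turn to the second method of [6], again allowing any $\varrho>0$.

---

**Algorithm 2** (Inertial Tseng splitting method [6]).

**Initialization:** Fix $\phi,\lambda_1,\varrho>0$, $\vartheta\in(0,1]$, a sequence $\{\vartheta_k\}\subset[\vartheta,1]$ and $p_0,p_1\in\mathcal H$. For $k=1,2,\dots$, perform the following steps.

**Step 1:** Pick $\phi_k\in\big[0,\frac{k-1}{k+\phi-1}\big]$ with $\phi_k\|p_k-p_{k-1}\|\le\epsilon_k$.

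**Step 2:** Define $w_k,v_k,u_k,r_k$ as in Algorithm 1.

**Step 3:** Put $z_k=(1-\vartheta_k)w_k+\vartheta_k\big(v_k+\lambda_k(Dw_k-Dv_k)\big)$.

**Step 4:** Define $p_{k+1}$ and $\lambda_{k+1}$ as in Algorithm 1.

---

**Theorem 2.** *Under Assumption 1, every sequence $\{p_k\}$ produced by Algorithm 2 converges strongly to the unique solution of (3).*

**Proof.** The proof of Theorem 1 uses Steps 1 and 3 only through Remark 1 and (8). Remark 1 and Lemma 2 remain valid, so it suffices to check (8). Here $z_k=w_k-\vartheta_kr_k$ with $\vartheta\le\vartheta_k\le1$. For large $k$, (6) and (7) give $\|z_k-w_k\|\le2\|u_k\|$ and

$$\|w_k-p^\star\|^2-\|z_k-p^\star\|^2\ge\vartheta_k\big(2\langle u_k,r_k\rangle-\|r_k\|^2\big)\ge\vartheta\kappa\|u_k\|^2.\qquad\square$$

**Remark 2.** *By Remark 1, both theorems remain true if $w_k$ is any point with $\|w_k-p_k\|\le\epsilon_k$. This covers, for instance, several inertial terms whose sum has norm at most $\epsilon_k$.*

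## 4. Applications

The applications considered in [6] follow by specializing the operators. We use standard facts on projections, normal cones and subdifferentials from [21].

### 4.1. Application to the Bilevel Variational Inequality Problem

**Corollary 1.** *Let $\mathcal K\subset\mathcal H$ be nonempty, closed and convex, and let $D:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. Assume $(A_3)$–$(A_5)$ and that $VI(VI(\mathcal K,D),\mathcal F)$ is nonempty. Then Algorithms 1 and 2, with the resolvent replaced by the metric projection $P_{\mathcal K}$, converge strongly to the only point of that set.*

**Proof.** Let $E$ be the normal cone operator of $\mathcal K$. It is maximal monotone, its resolvents equal $P_{\mathcal K}$, and $(D+E)^{-1}(0)=VI(\mathcal K,D)$. Apply Theorems 1 and 2. □

### 4.2. Application to Convex Minimization and Image Restoration

**Corollary 2.** *Let $h:\mathcal H\to\mathbb R$ be convex with a Lipschitz continuous gradient, and let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Assume that $\mathcal M=\operatorname{Argmin}(h+g)$ is nonempty and that $(A_4)$ and $(A_5)$ hold. Let $f:\mathcal H\to\mathcal H$ be a contraction with constant $\gamma\in[0,1)$. Then Algorithms 1 and 2, with $D=\nabla h$, $E=\partial g$ and*

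$$p_{k+1}=(1-\alpha_k)z_k+\alpha_kf(z_k),$$

*converge strongly to the unique point $p^\star$ satisfying $p^\star=P_{\mathcal M}f(p^\star)$.*

**Proof.** Assumption $(A_1)$ holds, and $(D+E)^{-1}(0)=\mathcal M$ is closed and convex. The operator $\mathcal F=I-f$ is $(1-\gamma)$-strongly monotone and $(1+\gamma)$-Lipschitz continuous. By Banach's theorem, $P_{\mathcal M}f$ has a unique fixed point. This point solves (3), by the variational characterization of the projection. Apply Theorems 1 and 2 with $\varrho=1$. □

The $\ell_1$ model of image restoration is the case $\mathcal H=\mathbb R^n$, $h(p)=\frac12\|Bp-y\|_2^2$ and $g(p)=\tau\|p\|_1$, with blurring matrix $B$, observation $y$ and $\tau>0$. Here $h+g$ is continuous and coercive, so $\mathcal M\ne\emptyset$.

## 5. Conclusions

We have proved the two strong convergence theorems of Ofem et al. [6] under their original hypotheses, quoting only Minty's theorem and weak sequential compactness. Inequality (10) does the work usually divided among a boundedness lemma, recursions for the squared error and a lemma on real sequences. The proof also shows that the upper bound on $\varrho$ is unnecessary, and that the inertial term matters for convergence only through its size. The argument is qualitative and gives no rate of convergence.
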